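# A Note on a Scalar Proof of the Randomized Kaczmarz Bound for Doubly-Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear system $Ax=b$ is assembled from measurements, both $A$ and $b$ may carry errors. Bergou, Boucherouite, Dutta, Li, and Ma proved that the randomized Kaczmarz (RK) algorithm, run on such a doubly-noisy system, approaches the noiseless solution at a linear rate, up to an explicit horizon. The shortest earlier proofs we know split the error with a random projection matrix, average that matrix, and sum a geometric series. We give a self-contained proof that needs none of these steps: we factor one difference of squares and add the result over the rows. The identity behind the proof is known in adaptive filtering as energy conservation. The argument gives the theorem in a form that is attained at every iteration, and it also gives a lower bound.

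## 1. Introduction

In tomography, regression, and other data-driven computations, the coefficients of a linear system are often as uncertain as its right-hand side. One wants to solve a consistent system

$$Ax=b, \tag{1.1}$$

but sees only the *doubly-noisy* system

$$\tilde Ax\approx\tilde b,\qquad \tilde A=A+E\in\mathbb R^{m\times n},\qquad \tilde b=b+\epsilon\in\mathbb R^m. \tag{1.2}$$

The errors $E$ and $\epsilon$ are fixed and arbitrary, with $\tilde A\neq0$. In particular, (1.2) may have no solution, and $A$ and $\tilde A$ may have different ranks.

Starting from a given $x_0$, the RK algorithm [5, 9] computes

$$x_{k+1}=x_k+\frac{\tilde b_{i}-\tilde a_{i}^\top x_k}{\|\tilde a_{i}\|^2}\,\tilde a_{i}, \tag{1.3}$$

where $\tilde a_i^\top$ is row $i$ of $\tilde A$. At each step, the index $i$ is drawn independently with probability $\|\tilde a_i\|^2/\|\tilde A\|_F^2$.

The main theorem of Bergou et al. [1] bounds the mean squared distance from $x_k$ to the minimum-norm solution of (1.1). Our aim is to prove that theorem more simply.

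### 1.1. Contributions and organization

Section 2 states the theorem and outlines its existing proof. Section 3 gives our proof and its consequences. Section 4 compares the bounds with published numerical data.

- We prove [1, Theorem 3.1] with the same constants and no added hypothesis; see Theorem 3.1. The proof uses no earlier result about RK. From (1.3) it needs only that a step is parallel to the chosen row and solves the chosen equation.
- The bound that comes out of the proof is attained for every $k$, and the same argument bounds the error from below; see Section 3.1.

| Proof | One step | Averaging | Passing to $k$ steps |
|---|---|---|---|
| [6, 11] | Auxiliary noiseless projection; orthogonality | Noiseless estimate of [9] | Geometric series |
| [1, 3] | Splitting of the error; orthogonality; idempotence | Mean of a random projector | Geometric series |
| This note | Difference of squares | Sum of scalars | Excess over the horizon contracts |

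*Table 1. Ingredients of the proofs. All of them also use inequality (1.4) below.*

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^\dagger$ for the pseudoinverse of $M$. Let $x_{\rm LS}=A^\dagger b$. Let $\tilde\sigma_{\min}$ and $\tilde\sigma_{\max}$ be the smallest and largest nonzero singular values of $\tilde A$, and put

$$\tilde R=\|\tilde A^\dagger\|^2\|\tilde A\|_F^2=\frac{\|\tilde A\|_F^2}{\tilde\sigma_{\min}^2}\ge1,\qquad \rho=1-\frac1{\tilde R}\in[0,1).$$

A vector $e$ in the row space of $\tilde A$ equals $\tilde A^\dagger\tilde Ae$, so

$$\|\tilde Ae\|\ge\tilde\sigma_{\min}\|e\|\qquad\text{for } e\in{\rm range}(\tilde A^\top). \tag{1.4}$$

Expectations are over the row choices and are finite sums. We use the convention $0^0=1$.

### 1.3. Brief literature review

Strohmer and Vershynin [9] proved linear convergence of RK for consistent systems. Needell [6] allowed noise in $b$ by comparing each step with a projection onto the corresponding noiseless hyperplane. Zouzias and Freris [11] refined that argument to obtain the horizon $\|A^\dagger\|^2\|\epsilon\|^2$ for matrices of any rank. Needell and Tropp [7] treated block methods, and Wang, Agaskar, and Lu [10] gave an exact expression for the mean squared error.

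Noise in both $A$ and $b$ was studied in [1]. The same authors later allowed arbitrary starting and reference points [2, Theorem 5], and we adopt their use of a general reference point. Gan and Wu [4, Theorem 3.1] revisited the problem with the one-step computation of [1]. The most compact version of that computation we know is by Epperly, Goldshlager, and Webber [3, Lemmas 2 and 3]. They state it for the least squares solution of the system being iterated, but it applies here as well.

Our identity (3.2) is not new. It is a case of the *energy conservation relation* for adaptive filters, which goes back to Sayed and Rupp; see [8]. In that field, (1.3) is the normalized least-mean-squares update with unit step. We obtain the relation as a difference of squares, and we use the fact that its coefficient is exactly the RK sampling weight.

## 2. Projector Analysis

The statement to be proved is the following.

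**Theorem 2.1** ([1, Theorem 3.1]). *Suppose that (1.1) is consistent and that $x_0-x_{\rm LS}\in{\rm range}(\tilde A^\top)$. For every $k\ge0$, the iterates (1.3) satisfy*

$$\mathbb E\|x_k-x_{\rm LS}\|^2\le\Big(1-\frac1{\tilde R}\Big)^k\|x_0-x_{\rm LS}\|^2+\frac{\|Ex_{\rm LS}-\epsilon\|^2}{\tilde\sigma_{\min}^2}.$$

For comparison only, we outline the argument of [1, 3]. It is built on the projector $P_i=I-\tilde a_i\tilde a_i^\top/\|\tilde a_i\|^2$.

1. Rewrite the new error as $P_i$ applied to the old error, plus a noise vector.
2. Check that these two vectors are orthogonal.
3. Use $P_i^\top P_i=P_i$ to turn the squared norm of the first into a quadratic form in $P_i$.
4. Compute $\mathbb EP_i$, and bound its quadratic form by (1.4).
5. Unroll the resulting inhomogeneous recursion and sum a geometric series.

One can also deduce Theorem 2.1 from the bound of [11] by moving the origin to $x_{\rm LS}$. That only transfers the work to [11], so we give a direct proof.

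## 3. Main Results

The projector describes the whole error vector, whereas the theorem concerns only its length. The change in the squared length can be read off directly.

**Theorem 3.1.** *Let $x_*\in\mathbb R^n$ satisfy $x_0-x_*\in{\rm range}(\tilde A^\top)$. Put $r=\tilde b-\tilde Ax_*$ and $h=\|r\|^2/\tilde\sigma_{\min}^2$. For every $k\ge0$,*

$$\mathbb E\|x_k-x_*\|^2\le\rho^k\|x_0-x_*\|^2+(1-\rho^k)\,h. \tag{3.1}$$

*Proof.* Let $e_k=x_k-x_*$. If row $i$ is drawn, then $e_{k+1}-e_k$ is a multiple of $\tilde a_i$, and $\tilde a_i^\top e_{k+1}=r_i$. In particular, every $e_k$ lies in ${\rm range}(\tilde A^\top)$.

Whenever $u$ is a multiple of $a$, we have $\|a\|^2\,u^\top v=(a^\top u)(a^\top v)$. Taking $u=e_{k+1}-e_k$ and $v=e_{k+1}+e_k$ gives

$$\|\tilde a_i\|^2\big(\|e_{k+1}\|^2-\|e_k\|^2\big)=r_i^2-(\tilde a_i^\top e_k)^2. \tag{3.2}$$

The factor $\|\tilde a_i\|^2$ is the sampling weight. Hence, adding over the nonzero rows and then using (1.4),

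$$\|\tilde A\|_F^2\;\mathbb E\big[\|e_{k+1}\|^2-\|e_k\|^2\,\big|\,x_k\big]\le\|r\|^2-\|\tilde Ae_k\|^2\le\tilde\sigma_{\min}^2\big(h-\|e_k\|^2\big). \tag{3.3}$$

Taking expectations gives $\mathbb E\|e_{k+1}\|^2-h\le\rho\,(\mathbb E\|e_k\|^2-h)$. Since $\rho\ge0$, it follows that $\mathbb E\|e_k\|^2-h\le\rho^k(\|e_0\|^2-h)$, which is (3.1). ∎

*Proof of Theorem 2.1.* Take $x_*=x_{\rm LS}$. Since $Ax_{\rm LS}=b$, we have $r=\epsilon-Ex_{\rm LS}$. Now use $1-\rho^k\le1$ in (3.1). ∎

**Remark 3.2.** Identity (3.2) says that $\|\tilde a_i\|^2\|e\|^2-(\tilde a_i^\top e)^2$ has the same value at $e=e_k$ and at $e=e_{k+1}$. This quantity is the squared area of the parallelogram spanned by $\tilde a_i$ and $e$. A Kaczmarz step slides one side parallel to the base, so the area is unchanged whatever the noise is.

**Remark 3.3.** The earlier proofs also arrive at the first inequality in (3.3), and the simplification lies in the route to and from it. Identity (3.2) replaces steps 1–3 of Section 2 and leaves no matrix to average. Measuring the squared error from $h$, a standard device for affine recursions, replaces step 5. The factor $1-\rho^k$ can also be recovered from the earlier proofs by keeping the geometric sum finite.

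The condition on $x_0$ can be removed by shifting the reference point, as in [2, Theorem 5].

**Corollary 3.4.** *Let $x_0$ and $x_*$ be arbitrary, and define $h$ as in Theorem 3.1. Let $w$ be the orthogonal projection of $x_0-x_*$ onto the null space of $\tilde A$. Then*

$$\mathbb E\|x_k-x_*\|^2\le\rho^k\|x_0-x_*\|^2+(1-\rho^k)\big(h+\|w\|^2\big).$$

*Proof.* Theorem 3.1 applies to $x_*+w$, which has the same residual as $x_*$. For all $k\ge0$, the vector $x_k-x_*-w$ lies in the row space, so $\|x_k-x_*-w\|^2=\|x_k-x_*\|^2-\|w\|^2$. Substitute this on both sides of (3.1). ∎

**Multiplicative noise.** Theorem 3.1 does not depend on how $\tilde A$ was formed, so it also contains [1, Corollary 3.6].

**Corollary 3.5.** *Let $\tilde A=(I_m+G)A(I_n+F)\ne0$ and $\tilde b=b+\epsilon$. Under the hypotheses of Theorem 2.1,*

$$\mathbb E\|x_k-x_{\rm LS}\|^2\le\rho^k\|x_0-x_{\rm LS}\|^2+(1-\rho^k)\frac{\|(GA+AF+GAF)x_{\rm LS}-\epsilon\|^2}{\tilde\sigma_{\min}^2}.$$

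*Proof.* In Theorem 3.1 with $x_*=x_{\rm LS}$, the residual is $r=\epsilon-(GA+AF+GAF)x_{\rm LS}$. ∎

### 3.1. Sharpness of the bound

If $\tilde A$ has no zero row, the first inequality in (3.3) is an equality. The proof can then be run in the other direction.

**Proposition 3.6.** *Suppose that $\tilde A$ has no zero row, and let $x_0$ and $x_*$ be arbitrary. Put $\rho_1=1-\tilde\sigma_{\max}^2/\|\tilde A\|_F^2$ and $h_1=\|\tilde b-\tilde Ax_*\|^2/\tilde\sigma_{\max}^2$. Then*

$$\mathbb E\|x_k-x_*\|^2\ge\rho_1^k\|x_0-x_*\|^2+(1-\rho_1^k)\,h_1.$$

*Proof.* Identity (3.2) does not use the condition on $x_0$. Adding it over all rows gives

$$\|\tilde A\|_F^2\;\mathbb E\big[\|e_{k+1}\|^2-\|e_k\|^2\,\big|\,x_k\big]=\|r\|^2-\|\tilde Ae_k\|^2\ge\tilde\sigma_{\max}^2\big(h_1-\|e_k\|^2\big).$$

Thus $\mathbb E\|e_{k+1}\|^2-h_1\ge\rho_1(\mathbb E\|e_k\|^2-h_1)$. Since $\rho_1\ge0$, the claim follows by induction. ∎

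For such matrices, the horizon in Theorem 2.1 therefore exceeds the long-run mean squared error by a factor of at most $\tilde\kappa^2$, where $\tilde\kappa=\tilde\sigma_{\max}/\tilde\sigma_{\min}$.

**An extremal example.** Every matrix of rank at least two has $\tilde R\ge2$. Given $t\ge2$ and $d,h\ge0$, take

$$\tilde A=A={\rm diag}\big(1,\sqrt{t-1}\big),\qquad b=0,\qquad \epsilon=(\sqrt h,0)^\top,\qquad x_0=(d,0)^\top.$$

Then $x_{\rm LS}=0$, $\tilde R=t$, and the horizon is $h$. The iterate stays at $x_0$ until the first row is drawn, and equals $(\sqrt h,0)^\top$ from then on. The first row is missed in $k$ draws with probability $\rho^k$, so

$$\mathbb E\|x_k-x_{\rm LS}\|^2=\rho^kd^2+(1-\rho^k)h\qquad\text{for all }k\ge0.$$

Deleting the second row and coordinate gives the rank-one case $\tilde R=1$. Hence (3.1) is the best possible bound in terms of $k$, $\tilde R$, the initial error, and the horizon.

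## 4. Numerical Results

We ran no new experiments. Table 2 places the lower horizon $h_1=h/\tilde\kappa^2$ beside values reported in [1, Table 2]. Each observed error lies between $h_1$ and $h$, in agreement with Theorem 3.1 and Proposition 3.6.

| Noise magnitudes in $A$, $b$ | $\tilde\kappa$ | Lower horizon $h_1$ | Observed mean squared error | Upper horizon $h$ |
|---|---|---|---|---|
| 0, 1 | 10 | 5.1 | 38.951 | 514.925 |
| 0.1, 0.1 | 9.792 | 14.2 | 97.023 | 1365.144 |
| 1, 1 | 7.682 | 104.8 | 310.019 | 6182.523 |

*Table 2. The column $h_1$ is computed here. All other entries are from [1].*

## References

[1] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, *A note on randomized Kaczmarz algorithm for solving doubly-noisy linear systems*, arXiv:2308.16904, 2023.

[2] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, *Where have all the Kaczmarz iterates gone?*, arXiv:2510.08563, 2025.

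[3] E. N. Epperly, G. Goldshlager, and R. J. Webber, *Randomized Kaczmarz with tail averaging*, arXiv:2411.19877, 2024.

[4] Y. Gan and G. Wu, *On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems*, arXiv:2608.22259, 2026.

[5] S. Kaczmarz, *Angenäherte Auflösung von Systemen linearer Gleichungen*, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp. 355–357.

[6] D. Needell, *Randomized Kaczmarz solver for noisy linear systems*, BIT, 50 (2010), pp. 395–403.

[7] D. Needell and J. A. Tropp, *Paved with good intentions: Analysis of a randomized block Kaczmarz method*, Linear Algebra Appl., 441 (2014), pp. 199–221.

[8] A. H. Sayed, T. Y. Al-Naffouri, and V. H. Nascimento, *Energy conservation in adaptive filtering*, in Nonlinear Signal and Image Processing: Theory, Methods, and Applications, K. E. Barner and G. Arce, eds., CRC Press, 2003, pp. 1–35.

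[9] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

[10] C. Wang, A. Agaskar, and Y. M. Lu, *Randomized Kaczmarz algorithm for inconsistent linear systems: An exact MSE analysis*, arXiv:1502.00190, 2015.

[11] A. Zouzias and N. M. Freris, *Randomized extended Kaczmarz for solving least squares*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 773–793.
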